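# SPAR: Near-Optimal Task Grouping at Any Rank via Loss-Proportional Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-wise model merging divides $T$ fine-tuned models into $K$ groups and fits one rank-$r$ basis per group and layer. Wu and Pan (2026) proved, for one layer, that clustering the task subspaces with $k$-means++ gives an expected merge error within a factor $8(\ln K+2)\kappa^2$ of the optimum, where $\kappa$ bounds the ratio of the singular values. Later results on $k$-means reduce the factor in front of $\kappa^2$, but no rule that reads only the subspaces can remove $\kappa^2$. We introduce **Spectrum-aware Partitioning at Any Rank (SPAR)**. For every integer $q\ge1$, it achieves the factor $(1+\kappa/\sqrt q)^2$ in time $n^{O(qK\log K)}$ on inputs of size $n$. The exponent does not depend on the rank, the dimension or the number of layers. For fixed $K$ and $\kappa$, this is a polynomial-time $(1+\varepsilon)$-approximation. We also show that, under Gap-ETH, this factor requires time $n^{\Omega(qK)}$ for every $K\ge2$ and $\kappa\ge2$. The exponent is therefore optimal up to $O(\log K)$.

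## 1 Introduction

Model merging replaces many fine-tuned copies of a backbone by a few. When the tasks of a group must share a low-rank basis, the result depends on which tasks are grouped together. The GRAM method of Wu and Pan (2026) chooses the groups from the weights alone, by running $k$-means++ on the projectors onto the task subspaces.

Their approximation theorem, in its form for non-uniform singular values, states that

$$\mathbb E\,\mathrm{Err}(\pi_{++})\le 8(\ln K+2)\,\kappa_0^2\cdot\mathrm{OPT}.\tag{1}$$

Here $\mathrm{OPT}$ is the least projection error of any partition, and $\kappa_0$ is the ratio of the largest to the smallest singular value over all tasks. Their experiments use $K=2$ and report sharply decaying spectra, so $\kappa_0^2$ is the dominant loss.

A better algorithm for clustering subspaces cannot remove this loss. Take $K=2$, $r=1$ and three orthogonal rank-one tasks with singular values $1,\kappa_0,\kappa_0$ in random order. Then $\mathrm{OPT}=1$. A rule that sees only the subspaces puts the two large tasks together with probability at least $1/3$, so its expected error is at least $(\kappa_0^2+2)/3$. Approximation schemes for projective clustering do optimize the true error, but their running times are exponential in the rank.

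SPAR uses $k$-means++ only as a starting point. It then repeatedly samples a task in proportion to its current loss, tries every group for that task, and moves that group's basis by one online-learning step. Only $O(\log r)$ steps are needed when the other parameters are fixed, so the search tree has polynomial size. We make three contributions.

1. **A near-optimal guarantee at any rank.** We replace (1) by
$$\mathbb E\,\mathrm{Err}(\pi)\le\bigl(1+\kappa/\sqrt q\bigr)^2\,\mathrm{OPT}$$
in time $n^{O(qK\log K)}$, where $\kappa\le\kappa_0$ (Theorem A.1 and Corollary A.2).
2. **Weaker assumptions.** The bound covers any number of layers sharing one partition, as in GRAM's implementation, and it covers full-rank updates. The parameter $\kappa$ compares singular values only within a task.
3. **Matching lower bounds.** Under Gap-ETH, the exponent must be $\Omega(qK)$ (Theorem A.4). If $K$ is unbounded, beating the factor $1+(\kappa^2-1)/e$ is NP-hard (Proposition A.5).

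## 2 Related Work

**Guarantees from $k$-means.** Bound (1) rests on Arthur and Vassilvitskii (2007). Makarychev, Reddy and Shan (2020) lowered the constant $8$ to $5$. Reddy (2026) determined the exact ratio of $k$-means++, which lies between $2\ln K+2$ and $2\ln K+4$. Anand et al. (2026) gave a polynomial-time $(3+\ln2+\varepsilon)$-approximation for Euclidean $k$-means. Applied to the task projectors, all of these are subject to the example above. When all singular values are equal, a $(1+\varepsilon)$-approximation for fixed $K$ follows from Bhattacharya, Jaiswal and Kumar (2018), as we explain in Remark A.6. The new content of this paper is the case of unequal singular values.

**Projective clustering.** For one layer and rank-one tasks, the problem is to fit $K$ subspaces of dimension $r$ to a set of vectors. Deshpande et al. (2006) gave an approximation scheme whose exponent grows with $r$. Varadarajan and Xiao (2012) and Tukan et al. (2022) gave coresets for integer points, with size bounds at least exponential in $r$. At unbounded rank some assumption is necessary, because covering points by two hyperplanes is NP-hard (Bentert et al., 2025). To our knowledge, no earlier polynomial-time algorithm achieves a factor $o(\kappa^2)$ at unbounded rank, in the sense of an arbitrarily small multiple of $\kappa^2$ plus a constant, even for $K=2$.

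**Techniques we build on.** Guessing the clusters of sampled points is standard (Kumar, Sabharwal and Sen, 2010; Ackermann, Blömer and Sohler, 2010). The closest precedent for our loop is Abbasi et al. (2023), who sample a badly served point, guess its cluster and update one center. Their schemes have a polynomial exponent independent of $\varepsilon$, which Theorem A.4 rules out here. Our global learner is the capped matrix exponentiated gradient method of Warmuth and Kuzmin (2008), started near a seed. Our local learner is an implicit least-squares update (Kivinen and Warmuth, 1997). What we add is a step size that couples $K$ such learners to loss-proportional sampling.

The lower bound uses covering tests in the style of Feige (1998), and blocks of SAT variables as in Manurangsi (2020). Its gap comes from a random walk, an idea used for consensus patterns by Boucher, Lo and Lokshtanov (2015).

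## 3 Preliminaries

**Task vectors.** Task $i\in[T]$ has an update $\Delta W_i^{(\ell)}\in\mathbb R^{d\times d'}$ in each layer $\ell\in[L]$. We assume $2\le K\le T$ and $1\le r<d$, and write $R=rL$. Let $A_i$ be the block-diagonal matrix with blocks $\Delta W_i^{(\ell)}\Delta W_i^{(\ell)\top}$, and let $w_i=\|A_i\|_{\rm op}$. Zero tasks can be placed anywhere, so we assume $w_i>0$.

**Merge error.** Let $\mathcal Q$ be the set of block-diagonal orthogonal projectors whose $L$ blocks each have rank $r$. For $Q\in\mathcal Q$ and a partition $\pi$ into at most $K$ groups, define

$$e_i(Q)=\operatorname{tr}\bigl(A_i(I-Q)\bigr)=\sum_\ell\bigl\|(I-Q^{(\ell)})\Delta W_i^{(\ell)}\bigr\|_F^2,\qquad \mathrm{Err}(\pi)=\sum_{G\in\pi}\min_{Q\in\mathcal Q}\sum_{i\in G}e_i(Q).$$

For $L=1$, this is the error in (1). Fix an optimal partition $G_1,\dots,G_K$, with optimal projectors $O_1,\dots,O_K$ and error $\mathrm{OPT}$. Splitting a group never increases the error, so we take every $G_k$ nonempty. Let $k(i)$ be the group of task $i$, and let $W_k=\sum_{i\in G_k}w_i$.

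**Condition number.** Let $P_i\in\mathcal Q$ project onto the top $r$ left singular vectors of task $i$ in each layer. For $P,Q\in\mathcal Q$, the squared chordal distance is

$$d_c^2(P,Q)=\operatorname{tr}\bigl(P(I-Q)\bigr)=\tfrac12\|P-Q\|_F^2 .$$

It equals the sum, over all layers, of the squared sines of the principal angles. Define

$$\kappa=\max_i\frac{\max_\ell\sigma_1(\Delta W_i^{(\ell)})}{\min_\ell\sigma_r(\Delta W_i^{(\ell)})},\qquad \Gamma=\max\Bigl\{\mathrm{OPT},\ \sum_iw_i\,d_c^2(P_i,O_{k(i)})\Bigr\}.$$

The number $\kappa_0\ge\kappa$ is the same ratio with its maximum and minimum taken over all tasks and layers. Since $A_i\succeq(w_i/\kappa^2)P_i$, for finite $\kappa$ we have

$$\Gamma\le\kappa^2\,\mathrm{OPT}.\tag{2}$$

**Running time.** We write $n$ for the input size. Upper bounds count real arithmetic operations. Eigendecompositions, exponentials and logarithms are treated as polynomial-time primitives.

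## 4 Method: Spectrum-Aware Partitioning at Any Rank

SPAR has three stages. **(1) Seeding** finds a short list of rough bases and group weights. **(2) Learning** attaches an online learner to each group. **(3) Branching** feeds sampled tasks to the learners in every possible way. The parameters are an integer $q\ge1$ and a number $\tau\in(0,1]$. Set

$$\rho=\frac1{8q},\qquad\Lambda=2+\ln\frac R\rho,\qquad\beta=\frac{\tau}{(1+\tau)K},\qquad N=\lceil512\,qK\Lambda\rceil .$$

### 4.1 Seeds and Weights

Run $k$-means++ on the points $P_i$ with weights $w_i$ to obtain a set $\mathcal C$ of $2K$ seeds. Stop earlier if every $P_i$ is already a seed. Let $\mathcal W$ be the set of integer powers of two in $\bigcup_i[w_i,2Tw_i]$.

### 4.2 Two Learners

A learner is built from a seed $C\in\mathcal Q$. It has a state $S$ and a loss $f_i(S)\ge0$ for each task. It can be updated with a task $i$ and any step size $\eta>0$.

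**Local learner.** The state is a block-diagonal matrix $Z$ with $Z=(I-C)ZC$, initially $0$. The loss and the update are

$$f_i(Z)=\bigl\|(I-C-Z)A_i^{1/2}\bigr\|_F^2,\qquad Z'=\arg\min_X\ \|X-Z\|_F^2+\eta f_i(X),$$

where $X$ ranges over the linear space of states.

**Global learner.** The state is a block-diagonal matrix $0\prec Y\preceq I$ whose blocks each have trace $d-r$. The loss is $f_i(Y)=\operatorname{tr}(A_iY)$. The initial state is

$$Y_0=\frac\rho R\,C+(1-a)(I-C),\qquad a=\frac{\rho}{L(d-r)}.$$

The update forms $M=\exp(\log Y-\eta A_i)$. In each block, it replaces every eigenvalue $\mu$ of $M$ by $\min\{1,\nu\mu\}$, where $\nu>0$ is chosen to make the trace of that block $d-r$.

The global learner can reach directions orthogonal to its seed. The local learner handles targets very close to the seed, which keeps $N$ independent of how small $\mathrm{OPT}$ is.

### 4.3 Loss-Proportional Branching

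A *root* assigns to each $k\in[K]$ a seed $C_k\in\mathcal C$, a weight $\widehat W_k\in\mathcal W$, and one of the two learners in its initial state. From every root we grow a tree with levels $0,\dots,N$. At a node with states $S_1,\dots,S_K$, do the following.

1. Compute $\varphi_i=\min_kf_i(S_k)$ and $F=\sum_i\varphi_i$. Record the partition that assigns each task to a minimizing $k$.
2. If $F=0$ or the level is $N$, stop. Otherwise sample one task $i$ with probability $\varphi_i/F$.
3. Create $K$ children. In child $k$, update only $S_k$, using task $i$ and the step size
$$\eta=\frac{\beta F}{\widehat W_k\,\varphi_i}.\tag{3}$$

The output is the recorded partition with the smallest $F$.

**Theoretical guarantee for grouping.** One path in the tree always gives the sampled task to its optimal group. On that path, the step size (3) cancels the sampling probability, and a potential decreases in expectation whenever $F$ is noticeably above $\mathrm{OPT}$. This gives Theorem A.1.

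## 5 Conclusion

For fixed $K$ and $\kappa$, the factor in (1) can be replaced by $1+\varepsilon$ in polynomial time, at any rank and for any number of layers. Under Gap-ETH, for fixed $K$ and $\kappa\ge2$, the best exponent for the factor $(1+\kappa/\sqrt q)^2$ is $\Theta(q)$.

**Limitations.** (i) SPAR is exponential in $K$, whereas $k$-means++ is not. Proposition A.5 shows that polynomial dependence on $K$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. (ii) The constants are large, finite precision is not analyzed, and we report no experiments. (iii) The exponent $\Omega(qK)$ is proved with $\Theta(q)$ layers. For one layer we prove only $\Omega(K)$. (iv) Like (1), our result concerns the error of the best basis for each group.

**Future work.** It remains open whether the factor $\log K$ in the exponent is needed, and what the best polynomial-time factor is when $K$ is unbounded.

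## Appendix A: Deferred Theoretical Analysis

This appendix states the results, and Appendix B proves them.

### The Error Bound

**Theorem A.1 (Partition error of SPAR).** For every input, every integer $q\ge1$ and every $\tau\in(0,1]$, the output $\pi$ satisfies

$$\mathbb E\,\mathrm{Err}(\pi)\le(1+\tau)\,\mathrm{OPT}+\frac{\Gamma}{\tau q}.$$

The running time is $T\cdot\mathrm{poly}(d,d',L)\cdot|\mathcal W|^K\cdot(2qR)^{O(qK\log K)}$, where

$$|\mathcal W|\le\min\{T\log_2(4T),\ \log_2(4T\kappa_0^2)\}.$$

**Corollary A.2 (Approximation factor).** If $\kappa$ is finite and $\tau=\min\{1,\kappa/\sqrt q\}$, then

$$\mathbb E\,\mathrm{Err}(\pi)\le\bigl(1+\kappa/\sqrt q\bigr)^2\,\mathrm{OPT}.$$

For $0<\varepsilon\le1$, the choice $q=\lceil9\kappa^2/\varepsilon^2\rceil$ gives the factor $1+\varepsilon$.

For fixed $q$ and $K$, the time is $n^{O(qK\log K)}$. It is nearly linear in $T$ when $\kappa_0\le\mathrm{poly}(T)$.

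Theorem A.1 also applies to singular tasks. If $\mathrm{OPT}\ge\zeta R\sum_iw_i$ with $0<\zeta\le1$, then $\Gamma\le\mathrm{OPT}/\zeta$, because $d_c^2\le R$. The corollary then holds with $1/\zeta$ in place of $\kappa^2$.

The proof uses the learners only through the following lemma.

**Lemma A.3 (Learners).** Let $C,O\in\mathcal Q$.

1. For either learner, every state $S$ and every set $G$ of tasks,
$$\min_{Q\in\mathcal Q}\sum_{i\in G}e_i(Q)\le\sum_{i\in G}f_i(S).$$
2. Use the local learner with seed $C$ if $d_c^2(C,O)\le\rho$, and the global learner otherwise. There is a function $D\ge0$ on states whose initial value is at most $\Lambda\,d_c^2(C,O)$, such that every update $S\to S'$ with task $i$ and step $\eta$ satisfies
$$D(S')-D(S)\le\eta\Bigl[(1+2\rho)\,e_i(O)-\frac{f_i(S)}{1+\eta w_i}\Bigr].\tag{4}$$

### Lower Bounds

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017), in its standard bounded-occurrence form. Consider 3-CNF formulas with $m$ variables, each occurring at least once and at most $\Delta$ times. Gap-ETH asserts that, for some constants $\Delta,\delta,\gamma_0>0$, no randomized $O(2^{\delta m})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

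Both results below hold when every update has rank exactly $r$ and all nonzero singular values lie in $\{1,\kappa\}$.

**Theorem A.4 (The exponent is necessary).** Assume Gap-ETH. There is an absolute constant $c>0$ with the following property. Fix a rational $\kappa>1$ and integers $K\ge2$, $L\ge1$ with $KL\ge1/c$. No algorithm running in time $O(n^{cKL})$ achieves

$$\mathbb E\,\mathrm{Err}(\pi)\le\bigl(1+c(\kappa-1)/\sqrt L\bigr)^2\,\mathrm{OPT}$$

on all such inputs with $L$ layers.

For $\kappa\ge2$ and large $q$, take $L=\lfloor c^2q/4\rfloor$. Then $c(\kappa-1)/\sqrt L\ge\kappa/\sqrt q$, so the factor in Corollary A.2 requires time $n^{\Omega(qK)}$. The theorem also excludes a $(1+\varepsilon)$-approximation in time $f(\varepsilon)\,n^{O(1)}$, for $K=2$ and every fixed $\kappa>1$.

**Proposition A.5 (Unbounded $K$).** Fix a rational $\kappa>1$ and let $K$ be part of the input. For $L=1$, it is NP-hard to approximate $\mathrm{OPT}$ within any constant factor smaller than $1+(\kappa^2-1)/e$.

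**Remark A.6 (Equal singular values are easier).** Suppose $A_i=P_i$ for all $i$, and let $0<\varepsilon\le1$. Bhattacharya, Jaiswal and Kumar (2018) compute, in time $2^{\tilde O(K/\varepsilon^2)}\mathrm{poly}(n)$, a list of $K$-tuples of centers. For any fixed partition, with constant probability, some tuple serves it within a factor $1+\varepsilon^2$ of its $k$-means cost.

Apply this to the optimal partition of the points $P_i$, with means $\mu_k$. We obtain centers $z_k$ with $\sum_k|G_k|\|z_k-\mu_k\|_F^2\le2\varepsilon^2\mathrm{OPT}$. Also $\sum_k|G_k|\|O_k-\mu_k\|_F^2\le2\,\mathrm{OPT}$. If $Q_k\in\mathcal Q$ is nearest to $z_k$, the excess error is

$$\sum_k|G_k|\langle\mu_k,O_k-Q_k\rangle\le2\sum_k|G_k|\,\|\mu_k-z_k\|_F\,\|O_k-z_k\|_F\le8\varepsilon\,\mathrm{OPT}.$$

So the condition $\kappa>1$ is needed to exclude such schemes.

## Appendix B: Proof Details

### B.1 Proof of Lemma A.3

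Write $\chi=d_c^2(C,O)$.

**Local learner, part 1.** The range of $C+Z$ is the graph $\{x+Zx:x\in\operatorname{col}(C)\}$, which has dimension $r$ in each block. Let $Q\in\mathcal Q$ project onto it. For every vector $x$, we have $\|(I-Q)x\|\le\|x-(C+Z)x\|$. Hence $e_i(Q)\le f_i(Z)$ for every $i$.

**Local learner, part 2.** Here $\chi\le\rho\le1/8$, so every principal angle between $C$ and $O$ is below $\pi/2$. Thus $\operatorname{col}(O)$ is the graph of a state $Z_*$, whose singular values are the tangents of these angles. Put $D(Z)=\|Z-Z_*\|_F^2$. Then

$$D(0)=\|Z_*\|_F^2\le\frac{\chi}{1-\chi}\le2\chi\le\Lambda\chi .$$

The matrix $J=I-C-Z_*$ vanishes on $\operatorname{col}(O)$. It also satisfies $JJ^\top=I-C+Z_*Z_*^\top\preceq(1+2\rho)I$. Therefore

$$f_i(Z_*)=\|J(I-O)A_i^{1/2}\|_F^2\le(1+2\rho)\,e_i(O).\tag{5}$$

The update minimizes $\|X-Z\|_F^2$ plus a convex function. By strong convexity,

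$$D(Z)+\eta f_i(Z_*)\ge\|Z'-Z\|_F^2+\eta f_i(Z')+D(Z').\tag{6}$$

The triangle inequality gives $\sqrt{f_i(Z)}\le\sqrt{f_i(Z')}+\sqrt{w_i}\,\|Z'-Z\|_F$. By Cauchy–Schwarz,

$$f_i(Z)\le(1/\eta+w_i)\bigl(\eta f_i(Z')+\|Z'-Z\|_F^2\bigr).$$

Substituting this and (5) into (6) proves (4).

**Global learner, part 1.** In each block, the minimum over $Q$ is the sum of the $d-r$ smallest eigenvalues of $\sum_{i\in G}A_i$. By Ky Fan's principle, this is at most $\sum_{i\in G}\operatorname{tr}(A_iY)$ whenever $0\preceq Y\preceq I$ and $\operatorname{tr}Y=d-r$ in that block.

**Global learner, part 2.** Put $Y_*=I-O$ and $D(Y)=-\operatorname{tr}(Y_*\log Y)$. This is nonnegative because $Y\preceq I$. Using $-\ln(1-a)\le2a$ and $\rho<\chi$, we get

$$D(Y_0)\le\chi\ln(R/\rho)+2aL(d-r)=\chi\ln(R/\rho)+2\rho\le\Lambda\chi .$$

Consider one block of an update. We have $\log Y'-\log M=(\ln\nu)I-H$, where $H\succeq0$ is the positive part of $\log(\nu M)$. Moreover $Y'H=H$. Since $Y_*$ and $Y'$ have equal traces,

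$$\operatorname{tr}\bigl((Y_*-Y')(\log Y'-\log M)\bigr)=\operatorname{tr}\bigl((I-Y_*)H\bigr)\ge0 .$$

The matrices $Y'$ and $M$ commute, and $y\ln(y/\mu)\ge y-\mu$ for positive scalars. Hence

$$\operatorname{tr}\bigl(Y'(\log Y'-\log M)\bigr)\ge\operatorname{tr}Y'-\operatorname{tr}M=\operatorname{tr}Y-\operatorname{tr}M .$$

Add these two inequalities and sum over the blocks. With $\log M=\log Y-\eta A_i$, this gives

$$D(Y')-D(Y)\le\eta\,e_i(O)-(\operatorname{tr}Y-\operatorname{tr}M).$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$. Together with $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, it yields

$$\operatorname{tr}Y-\operatorname{tr}M\ge\operatorname{tr}\bigl(Y(I-e^{-\eta A_i})\bigr)\ge\frac{\eta f_i(Y)}{1+\eta w_i}.$$

This proves (4). ∎

### B.2 Proof of Theorem A.1

*Step 1 (a good root).* Makarychev, Reddy and Shan (2020) show that $k$-means++ with $K+t$ seeds, for $1\le t\le2K$, has expected cost at most $5\bigl(2+\frac1{2e}+\ln\frac{2K}t\bigr)$ times the optimal cost with $K$ centers. For $t=K$, this factor is below $15$. The result extends to positive weights by duplicating points and by continuity. Comparing with the centers $O_k$ gives

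$$\mathbb E\sum_iw_i\min_{C\in\mathcal C}d_c^2(P_i,C)\le15\,\Gamma .$$

Let $C_k$ be the seed nearest to $O_k$. For each $i\in G_k$,

$$d_c^2(C_k,O_k)\le2d_c^2(P_i,O_k)+2\min_{C\in\mathcal C}d_c^2(P_i,C).$$

Multiplying by $w_i$ and summing gives $\mathbb E\sum_kW_k\,d_c^2(C_k,O_k)\le32\,\Gamma$.

If $i$ is the heaviest task in $G_k$, then $w_i\le W_k\le Tw_i$. So $\mathcal W$ contains a number $\widehat W_k\in[W_k,2W_k)$. Choose the root with these seeds and weights, and with the learners that Lemma A.3 prescribes for the pairs $(C_k,O_k)$. Let $D_k$ be the corresponding functions, and put

$$\Psi=\sum_k\widehat W_kD_k(S_k)\ge0 .$$

At this root, $\mathbb E\,\Psi_0\le64\Lambda\Gamma$.

*Step 2 (one step on the correct path).* From this root, follow child $k(i)$ whenever task $i$ is sampled. Let $F_t$ and $\Psi_t$ be the values at level $t$. If the path stops with $F=0$, keep both values constant from then on.

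Condition on the history up to a node with $F_t>0$. Let $\eta_i$ be the step (3) for task $i$ and group $k(i)$. For $\varphi_i>0$,

$$\frac{\varphi_i}{F_t}\,\widehat W_{k(i)}\,\eta_i=\beta,\qquad\frac{f_i(S_{k(i)})}{1+\eta_iw_i}\ge\varphi_i(1-\eta_iw_i)=\varphi_i-\frac{\beta F_t\,w_i}{\widehat W_{k(i)}}.$$

The inequality uses $f_i(S_{k(i)})\ge\varphi_i$ and $1/(1+x)\ge1-x$. We also have $\sum_iw_i/\widehat W_{k(i)}\le K$. Averaging (4) over the sampled task therefore gives

$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\text{history}]\le\beta\bigl[(1+2\rho)\,\mathrm{OPT}-(1-\beta K)F_t\bigr].\tag{7}$$

Inequality (7) also holds when $F_t=0$, since its left side is then zero.

*Step 3 (summing).* By part 1 of Lemma A.3, the output satisfies $\mathrm{Err}(\pi)\le F_t$ for every $t$. Sum (7) over $t=0,\dots,N-1$, and use $\Psi_N\ge0$ and $1-\beta K=1/(1+\tau)$. This gives

$$\mathbb E\,\mathrm{Err}(\pi)\le(1+\tau)\Bigl[(1+2\rho)\,\mathrm{OPT}+\frac{64\Lambda\Gamma}{\beta N}\Bigr]\le(1+\tau)\,\mathrm{OPT}+4\rho\,\Gamma+\frac{256K\Lambda\Gamma}{\tau N}.$$

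Each of the last two terms is at most $\Gamma/(2\tau q)$.

*Step 4 (running time).* There are at most $(4K|\mathcal W|)^K$ roots. Each tree has at most $2K^N=(2qR)^{O(qK\log K)}$ nodes, and each node costs $TK\,\mathrm{poly}(d,L)$ operations. Preprocessing and seeding cost $TK\,\mathrm{poly}(d,d',L)$.

Each interval $[w_i,2Tw_i]$ contains at most $\log_2(4T)$ powers of two, and $\max_iw_i\le\kappa_0^2\min_iw_i$. These facts give the two bounds on $|\mathcal W|$. ∎

### B.3 Proof of Corollary A.2

Put $x=\kappa/\sqrt q$. By Theorem A.1 and (2), the factor is at most $1+\tau+x^2/\tau$. This equals $1+2x$ if $x\le1$, and $2+x^2$ if $x>1$. Both are at most $(1+x)^2$. Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$ for $0<\varepsilon\le1$. ∎

### B.4 Diagonal Instances (statement and proof)

Let $\Sigma_1,\dots,\Sigma_L$ be alphabets of size $d$. A *word* has one letter from each alphabet. A *table* marks some letters of each alphabet as *heavy*. Under a table, a heavy letter costs $\kappa^2$ and any other letter costs $1$. The cost of a word is the sum of the costs of its letters.

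Given a list of tables and $K$ words, charge each table the cost of its cheapest word. Let $\mathrm{val}$ be the least total charge over all choices of $K$ words.

**Lemma B.1.** From a list of tables one can build a grouping instance with $d$ tasks per table and $r=d-1$ such that

$$(d-KL)\,\mathrm{val}\le\mathrm{OPT}\le d\cdot\mathrm{val}.$$

Every update has rank exactly $r$, and its nonzero singular values lie in $\{1,\kappa\}$.

*Proof.* Identify each alphabet with $[d]$. For each table and each $j\in[d]$, create a task whose update in layer $\ell$ is diagonal. Entry $j$ is $0$. The other entries are $\kappa$ on heavy letters and $1$ elsewhere.

For any group, an optimal basis in each layer omits one coordinate. These coordinates form a word. So $\mathrm{OPT}$ is the least total charge of $K$ words, where letter $j$ is free in copy $j$ of each table. Free letters only lower the charge, which gives the upper bound. Any $K$ words use at most $KL$ indices, so at least $d-KL$ copies of each table are charged in full. ∎

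### B.5 Proof of Theorem A.4

Fix $K,L,\kappa$, and let the number $m$ of variables tend to infinity.

*Step 1 (placing the formula).* Form the bipartite graph that joins each clause to its variables. A *labeling* gives each variable a bit, and gives each clause a satisfying assignment of its own variables. An edge $e$ then receives a bit $y_e$ from its clause and a bit $z_e$ from its variable. It *agrees* if $y_e=z_e$.

In the satisfiable case, some labeling makes all edges agree. In the other case, every violated clause has a disagreeing edge. So every labeling makes at least a $2\gamma$ fraction of the edges disagree, where $\gamma=\gamma_0/6$.

Introduce $K$ *types*. With $B=\lfloor K/2\rfloor$, these are $B$ clause types, $B$ variable types, and one spare type if $K$ is odd. A *slot* is a pair of a type and a layer. Independently, place each clause in a uniformly random clause slot and each variable in a uniformly random variable slot. A *cell* is the set of edges between one clause slot and one variable slot.

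The graph has bounded degree and $\Theta(m)$ edges. By Chebyshev's inequality, with probability $1-o(1)$, every slot has $O(m/(KL))$ vertices and all cells have the same size up to a factor $1+o(1)$. Delete $o(m)$ edges to make the cell sizes equal. In the unsatisfiable case, at least a $\gamma$ fraction of the remaining edges disagree under every labeling.

A letter of $\Sigma_\ell$ consists of a type $k$ and a labeling of the vertices in slot $(k,\ell)$. Repeat letters so that all alphabets have size

$$d=2^{\lceil c_1m/(KL)\rceil},$$

where $c_1$ is an absolute constant.

*Step 2 (the tables).* Let $s$ be the largest odd integer not exceeding $\max\{1,L/(3\kappa^2)\}$. Then

$$s\le\lceil L/3\rceil,\qquad\kappa^2(s-1)\le L,\qquad\sqrt s\ge\tfrac13\max\{1,\sqrt L/\kappa\}.\tag{8}$$

A *test* is specified by the following uniform choices:

- a clause type $k$ and a variable type $k'$;
- distinct layers $\ell_1,\dots,\ell_s$ and, independently, distinct layers $\ell'_1,\dots,\ell'_s$;
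- for each $j\in[s]$, an edge $e_j$ in the cell between $(k,\ell_j)$ and $(k',\ell'_j)$, and an independent bit $\xi_j$.

The table of a test marks three kinds of letters as heavy:

- all letters whose type is neither $k$ nor $k'$;
- the type-$k$ letters of layer $\ell_j$ with $y_{e_j}\ne\xi_j$;
- the type-$k'$ letters of layer $\ell'_j$ with $z_{e_j}=\xi_j$.

Each test is weighted by its probability. For each type $k$, add an *anchor* table of weight $2/B$, which marks all letters of the other types as heavy. The total weight is $\omega=1+2K/B\le7$. After scaling, these weights are realized by a list of $\mathrm{poly}(m)$ tables.

For $K$ words, let $H$ be the weighted sum, over tables, of the least number of heavy letters in any of the words. The total charge is $\omega L+(\kappa^2-1)H$.

*Step 3 (pure words suffice).* Call a $K$-tuple *pure* if, for each $k$, its $k$th word uses only letters of type $k$. We show that some pure tuple minimizes $H$.

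Take any tuple. Let $u_k$ be the least number of letters not of type $k$ in any of its words. The anchors contribute $(2/B)\sum_ku_k$ to $H$. If $u_k<L/2$, designate a word attaining $u_k$ as the *owner* of $k$. Distinct types have distinct owners. If $p$ types have no owner, then exactly $p$ words are not owners.

Build a pure tuple as follows. For a type $k$ with an owner, replace the owner's $u_k$ other letters by letters of type $k$. For each remaining type, take any word of that type. The anchors now contribute zero, and every test has a word with at most $s$ heavy letters.

Consider a test with types $k,k'$. Let $x$ be its best word in the original tuple, and let $t$ be a most frequent type in $x$, fixed once for each word. There are three cases.

- If $t\notin\{k,k'\}$, at most $2L/3$ letters of $x$ have type $k$ or $k'$. So $x$ has at least $\lceil L/3\rceil\ge s$ heavy letters, and the count for this test does not increase.
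- If $t\in\{k,k'\}$ and $x$ is an owner, then $x$ owns $t$, and the count increases by at most $u_t$.
- If $t\in\{k,k'\}$ and $x$ is not an owner, the count increases by at most $s$.

Each type occurs in tests of total weight at most $1/B$. A type without an owner has $u_k\ge L/2\ge s/2$. The total increase is therefore at most

$$\frac1B\Bigl(\sum_{k\text{ with an owner}}u_k+ps\Bigr)\le\frac2B\sum_ku_k .$$

This is the amount saved on the anchors, which proves the claim.

*Step 4 (the value of a pure tuple).* A pure tuple encodes a labeling, and every labeling arises in this way. In a test, words $k$ and $k'$ have

$$U=\#\{j:y_{e_j}\ne\xi_j\}\qquad\text{and}\qquad V=\#\{j:z_{e_j}=\xi_j\}$$

heavy letters, respectively. Every other word has $L\ge s$ heavy letters.

Condition on the edges, and let $b$ of them agree. Then $\mathbb E(U+V)=s$. An agreeing edge contributes an independent uniform sign to $U-V$, and a disagreeing edge contributes zero. Let $g(b)$ be the expected absolute value of a sum of $b$ independent signs. Since $\min\{U,V\}=\frac12(U+V-|U-V|)$,

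$$H=\tfrac12\bigl(s-\mathbb E\,g(b)\bigr).$$

In the satisfiable case we can achieve $b=s$ in every test. This gives $H=H_0$, where $H_0=\frac12(s-g(s))\le\frac12(s-1)$.

The difference $g(j+1)-g(j)$ is the probability that $j$ signs sum to zero. For even $j<s$, it equals $\binom j{j/2}2^{-j}\ge1/\sqrt{2s}$. Because $s$ is odd, at least half of the integers in $[b,s-1]$ are even. Hence

$$g(s)-g(b)\ge\frac{s-b}{2\sqrt{2s}}.$$

Each $e_j$ is uniform among the remaining edges. In the unsatisfiable case, therefore, $\mathbb E(s-b)\ge\gamma s$, and every pure tuple has $H\ge H_0+\gamma\sqrt s/6$.

*Step 5 (the gap).* Put $v_0=\omega L+(\kappa^2-1)H_0$ and $\lambda=(\kappa-1)/\sqrt L$. By (8), $v_0\le8L$. In the satisfiable case, $\mathrm{val}\le v_0$. In the unsatisfiable case, Steps 3 and 4 and (8) give

$$\frac{\mathrm{val}}{v_0}\ge1+\frac{\gamma(\kappa^2-1)\sqrt s}{48L}\ge1+\frac\gamma{144}\max\{\lambda,\lambda^2\}.$$

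For $c\le\gamma/500$, the right side is strictly greater than $1+3c\max\{\lambda,\lambda^2\}$, which is at least $(1+c\lambda)^2$. Lemma B.1 preserves this gap up to a factor $1-KL/d=1-o(1)$.

Suppose an algorithm has expected factor $(1+c\lambda)^2$. On a satisfiable formula, Markov's inequality shows that its error falls below the lower bound for unsatisfiable formulas with a positive probability independent of $m$. On an unsatisfiable formula this never happens. A constant number of runs therefore distinguishes the two cases.

*Step 6 (time).* The instance has $d\cdot\mathrm{poly}(m)$ tasks with $Ld^2$ entries each. For large $m$, we have $n\le d^4$, and building the instance and evaluating a partition take time $O(d^5)$. Since $KL\ge1/c$, the total time is

$$O\bigl(d^5+d^{4cKL}\bigr)=O\bigl(2^{5cc_1m}\bigr).$$

For $c\le\delta/(5c_1)$, this contradicts Gap-ETH. Neither condition on $c$ depends on $K$, $L$ or $\kappa$. ∎

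### B.6 Proof of Proposition A.5

Feige (1998) proved that, for every $\varepsilon>0$, it is NP-hard to distinguish two kinds of set systems. In the first, some $K$ sets cover all elements. In the second, any $K$ sets cover at most a $1-1/e+\varepsilon$ fraction of them.

Take $L=1$ and use the sets as letters, repeated so that $d\ge K/\varepsilon$. For each element, create a table whose heavy letters are the sets that miss it. The value per table is $1$ in the first case and at least $1+(\kappa^2-1)(1/e-\varepsilon)$ in the second. Lemma B.1 preserves this gap up to a factor $1-\varepsilon$. Taking $\varepsilon$ small enough proves the proposition. ∎
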